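# Minimax Online Density Estimation With Unlabeled Anomalies in Nonstationary Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unsupervised anomaly detector must learn the density of the normal data from a stream that also contains the anomalies. We study what this costs. An estimator sees $T$ samples, of which $K$ are arbitrary and unmarked. Its log-loss on the other samples is compared with that of the best model with $C$ stationary segments. Let $L=\log(T/C)$ and $\Psi(R,K)=\inf_{0<\eta<1}\eta^{-1}(R-K\log(1-\eta))$. For every family of densities, the minimax regret is at most $\Psi(V_0,K)$, where $V_0$ is the minimax regret without anomalies. For an alphabet of $d+1$ symbols, with $C\ge2$ and $C+K=o(T)$, it is asymptotic to $\frac d2CL+\Psi((C-1)L,K)$. This extends Merhav's bound to contaminated streams, and shows that an anomaly costs one nat when $K\gg CL$. One estimator attains this value without knowing $T$, $C$ or $K$. As $T/C\to\infty$, it satisfies the same upper bound for regular $d$-dimensional exponential families with compact parameter sets, with no bound on the observations. For each such family, we also give necessary and sufficient single-letter conditions for an asymptotic regret of $bL$ per change and $c$ per anomaly, when $T$ and $C$ are known and $K$ is not.**

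***Index Terms*—Anomaly detection, universal prediction, piecewise stationary sources, outliers, minimax regret.**

## I. Introduction

### A. Preliminaries

Many online anomaly detectors estimate the density of the normal data and raise an alarm where the estimate is small [1], [2]. Gokcesu and Kozat [1] treat the estimation stage as a problem of universal prediction. For an exponential family whose parameter is constant on each of $C$ segments, they obtain regret $O(C\log T)$, which is the order of Merhav's lower bound [3].

That guarantee concerns the loss on all the samples used for training. Without labels, these include the anomalies. The quantity of interest is then the loss *on the normal samples* of an estimator that was *trained on everything*. The unsupervised experiment of [1] reports this quantity, but the theorems of [1] do not address it. An ordinary regret bound does not control it, because large gains on the anomalies can hide large losses on the normal data.

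Nonstationarity adds a second difficulty. After a change, anomalies can imitate the old regime and delay the estimator's reaction. We quantify this interaction. On a finite alphabet, anomalies leave the cost of learning the parameters unchanged to first order, and they increase the cost of locating the changes through an explicit nonlinear function.

### B. Prior Art and Comparisons

Without anomalies, the redundancy of finite-alphabet piecewise stationary sources is $(\frac d2C+C-1)\log T$ to first order for fixed $C$ [3]–[5]. There are two standard ways to accommodate $K$ anomalies. Interval regret bounds [6], applied between consecutive anomalies, give $O((C+K)\log T)$. Using one specialist [7] for each possible set of anomalies adds about $K\log(T/K)$. In both cases, the cost of one anomaly grows with the horizon.

The closest work is that of van Erven, Sachs, Koolen and Kotłowski [8], who introduced the regret on inlier rounds in online convex optimization. For $\sigma$-strongly convex losses and a fixed competitor, they obtain $O(G^2(\log T+K)/\sigma)$, where $G$ measures the gradients on rounds that are not extreme. They also show that a term linear in $K$ is necessary. We use their criterion. Our bounds allow changing competitors, contain no gradient or loss scale, and identify the leading constants. Other work on contaminated nonstationary streams studies segmentation [9], parameter error [10] or detection delay [11].

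Several of our tools are known.

- The update in Sections III and IV is Soft-Bayes [12], a form of Prod [13], and its interpretation through partly sleeping experts is in [12]. For finitely many fixed experts, our Theorem 1 has a counterpart that follows by a small change to that analysis. We also use multiple learning rates [14] and fixed share [15].
- Censored likelihood ratios are due to Huber [16]. Our description of an achievable region is in the spirit of Vovk [17], and one of its two conditions is of Blackwell's type [18].
- The lower bounds use the usual mutual information argument and the change of measure from quickest detection [19].
- Overheads of a form similar to $\Psi$ occur in searching with lies [20].

### C. Contributions

1. For every family of densities with at least two members, the minimax regret with $K\le T$ anomalies is of the order of the anomaly-free minimax regret plus $K$ (Theorem 1).
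2. For finite alphabets and for regular exponential families with compact parameter sets, one estimator has regret at most $(1+o(1))[\frac d2CL+\Psi((C-1)L,K)]$ on every sequence as $T/C\to\infty$. It knows none of $T$, $C$, $K$ (Theorem 2).
3. This bound has the optimal order for all these families. For finite alphabets with $C\ge2$ and $C+K=o(T)$, it is asymptotically exact, even for independent normal samples and oblivious anomalies (Theorem 3).
4. For every regular exponential family with a compact parameter set, we characterize the achievable pairs of asymptotic costs per change and per anomaly. Here the estimator may know $T$ and $C$, but not $K$ (Theorem 4).
5. When the normal data follow the model, thresholding our estimate approaches the oracle ROC curve on average over the normal rounds, provided that $C+K=o(T)$. No labels are used (Corollary 1).

### D. Organization

Section II states the problem. Section III treats arbitrary families, and Section IV constructs the nonstationary estimator. Section V gives the lower bounds, and Section VI gives the exact trade-off for exponential families. Section VII turns to detection, and Section VIII concludes. The three lemmas are proved in the appendices.

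## II. Problem Description

Densities are taken with respect to a $\sigma$-finite measure, and logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy and $\mathrm{TV}$ for total variation distance.

At time $t$, the estimator declares a density $q_t$ based on $x_1,\dots,x_{t-1}$ and then observes $x_t$. A *competitor* is a sequence $f_1,\dots,f_T$ from a family $\mathcal F$ with at most $C$ constant segments. For a set $\mathcal A$ of anomalous rounds, which is never revealed, the regret is

$$R_T=\sum_{t\notin\mathcal A}\log\frac{f_t(x_t)}{q_t(x_t)}.\tag{1}$$

Only competitors with $f_t(x_t)>0$ for all $t\notin\mathcal A$ are considered. For $K\le T$, let $V(T,C,K)$ be the infimum over estimators of the supremum of (1) over sequences, competitors and sets with $|\mathcal A|\le K$.

We also use a weaker adversary. It fixes the competitor, the set $\mathcal A$ and the anomalous values in advance, and each remaining $x_t$ is drawn independently from $f_t$. Then $\mathbb ER_T=\sum_{t\notin\mathcal A}\mathbb E D(f_t\|q_t)$. We denote the corresponding minimax value by $\bar V(T,C,K)$. Clearly $\bar V\le V$.

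Our bounds involve the function

$$\Psi(R,K)=\inf_{0<\eta<1}\frac{R+K\log\frac1{1-\eta}}{\eta}.\tag{2}$$

For $R,K>0$, it equals the unique $r>K$ with $r-K-K\log(r/K)=R$, and the infimum is attained at $\eta=1-K/r$. It is continuous, nondecreasing and homogeneous of degree one. Since $\eta\le\log\frac1{1-\eta}\le\frac\eta{1-\eta}$,

$$R+K\le\Psi(R,K)\le(\sqrt R+\sqrt K)^2.\tag{3}$$

With $L=\log(T/C)$, define

$$\Gamma(T,C,K)=\frac d2CL+\Psi\big((C-1)L,K\big).\tag{4}$$

From Section IV on, $\mathcal F$ is one of the following.

- **Finite alphabet:** all distributions on $\{0,\dots,d\}$, where $d\ge1$.
- **Regular exponential family:** $f_\theta(x)=\exp(\langle\theta,z(x)\rangle-A(\theta))$ for $\theta\in\Theta$. Here $\Theta\subset\mathbb R^d$ is compact and convex, has nonempty interior, and lies in the interior of $\{A<\infty\}$, where $\nabla^2A\succ0$. The statistic $z$ may be unbounded.

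The family is fixed, and implied constants may depend on it.

We record two facts about regular families. Let $\Theta^\gamma$ be the closed $\gamma$-neighborhood of $\Theta$. Fix $\gamma_0>0$ such that $\Theta^{\gamma_0}$ lies in the interior of $\{A<\infty\}$, and put $F=\sup_{\theta\in\Theta^{\gamma_0}}f_\theta$. First, for some $\lambda>0$,

$$E_0:=\int Fe^{\lambda\|z\|}<\infty.\tag{5}$$

To see this, cover $\Theta^{\gamma_0}$ by finitely many cubes that stay in $\{A<\infty\}$ when enlarged by $\lambda$ in every coordinate direction. On each cube, $e^{\langle\theta,z\rangle+\lambda\|z\|}$ is at most the sum of $e^{\langle v,z\rangle}$ over the vertices $v$ of the enlarged cube.

Second, round each coordinate of $\theta\in\Theta$ randomly and without bias to an adjacent multiple of $n^{-1/2}$, and call the result $\tilde\theta$. For large $n$ and every $x$,

$$\log f_\theta(x)-\mathbb E\log f_{\tilde\theta}(x)=\mathbb EA(\tilde\theta)-A(\theta)=O(1/n).\tag{6}$$

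The error does not depend on $x$.

## III. Universal Density Estimator

We first show that any estimator can be protected against anomalies. The basic inequality is

$$1-\eta+\eta r\ge\max\{r^\eta,\,1-\eta\},\qquad r\ge0,\quad0<\eta<1.\tag{7}$$

We use the first bound on normal rounds and the second on anomalous rounds.

**Theorem 1:** For every family $\mathcal F$,

$$V(T,C,K)\le\Psi\big(V(T,C,0),K\big).\tag{8}$$

Moreover, $\bar V(T,C,K)\ge K\cdot\mathrm{JS}(f^0,f^1)/2$ for any $f^0,f^1\in\mathcal F$, where $\mathrm{JS}$ is the Jensen–Shannon divergence.

Thus $V(T,C,K)$ is of order $V(T,C,0)+K$ for every nontrivial family, parametric or not. The first term is the logarithm of Shtarkov's integral [21].

*Proof of Theorem 1:* Let $p$ be an estimator with regret at most $R<\infty$ when there are no anomalies. Write $p(y)$ for the joint density that it assigns to a word $y$. By integrating out the remaining symbols, we see that its guarantee also holds for words shorter than $T$. A subsequence of a competitor has at most $C$ segments. Hence, for every set $S$ of rounds, the subsequence $x_S$ satisfies

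$$p(x_S)\ge e^{-R}\prod_{t\in S}f_t(x_t).$$

Fix $\eta\in(0,1)$. For $S\subseteq\{1,\dots,t-1\}$, define recursively

$$w_t(S)=\eta^{|S|}(1-\eta)^{t-1-|S|}\frac{p(x_S)}{\prod_{s\in S}q_s(x_s)},\qquad q_t=\sum_Sw_t(S)\,p(\cdot\mid x_S).$$

If the weights sum to one at time $t$, then at time $t+1$ they sum to $1-\eta+\eta q_t(x_t)/q_t(x_t)=1$. So each $q_t$ is a density. If $q_t(x_t)=0$, the term $S=\emptyset$ shows that every $f\in\mathcal F$ vanishes at $x_t$. Such a round is anomalous, and the estimator skips it.

Summing over $S$ and applying (7) gives

$$1=\sum_Sw_{T+1}(S)\ge e^{-R}\prod_t\Big(1-\eta+\eta\frac{f_t(x_t)}{q_t(x_t)}\Big)\ge e^{-R}(1-\eta)^Ke^{\eta R_T}.$$

Optimizing over $\eta$ and $p$ proves (8).

For the lower bound, let $J$ be a fair bit and let $f^J$ be the normal density. Make each of the first $K$ rounds, independently with probability $1/2$, an anomaly drawn from $f^{1-J}$. These $K$ samples are independent of $J$. Each of these rounds therefore costs at least $\frac14\min_q[D(f^0\|q)+D(f^1\|q)]=\mathrm{JS}(f^0,f^1)/2$ in expectation. ∎

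## IV. Nonstationary Density Estimator

Theorem 1 places the whole anomaly-free regret inside $\Psi$. We now move the parameter cost outside it. To do so, we divide the family into cells so small that no single observation can affect learning within a cell by much.

**Lemma 1:** For either type of family and all large $n$, there are $N_n\le(\log n)^{O(1)}$ sets, called cells, with the following properties.

(a) Each cell consists of at most $n^{d/2}$ positive functions with integral at most one.

(b) If $g,g'$ are in the same cell, then $|\log(g/g')|=O(1/\log n)$ uniformly in $x$.

(c) For each $f\in\mathcal F$, some cell has a random element $g$ with $\log f(x)\le\mathbb E\log g(x)+O(1/n)$ uniformly in $x$.

The proof is in Appendix A.

Algorithm 1 uses Bayes' rule within cells and Soft-Bayes between them. An expert is a tuple $(j,\eta,B,\tau)$. Here $j\ge j_0$ is an integer, for a large constant $j_0$. The rate $\eta$ belongs to $\{i/j^2:j\le i<j^2\}$, $B$ is a cell for $n=e^j$, and $\tau$ is a starting time. At time $t\ge\tau$, this expert predicts

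$$g_t(x)=\frac{\sum_{g\in B}g(x)\prod_{s=\tau}^{t-1}g(x_s)}{\sum_{g\in B}\prod_{s=\tau}^{t-1}g(x_s)}.$$

**Algorithm 1: Nonstationary Density Estimator.**

> Give each expert $(j,\eta,B,1)$ the weight $w=1/(j^4N_{e^j})$. For $t=1,2,\dots$:
>
> 1. Form $m_t=\sum\eta wg_t/\sum\eta w$, summing over the experts. Declare $q_t=m_t/\int m_t$.
> 2. Observe $x_t$, and multiply each weight by $1-\eta+\eta g_t(x_t)/m_t(x_t)$.
> 3. Remove a fraction $e^{-j}$ of each weight, and divide it equally among the new experts $(j,\eta,B',t+1)$.

**Theorem 2:** For a finite alphabet or a regular exponential family, and for $T/C$ sufficiently large, Algorithm 1 satisfies

$$R_T\le\Big(1+O\big(\sqrt{(\log L)/L}\big)\Big)\,\Gamma(T,C,K)\tag{9}$$

for every sequence, every competitor with at most $C$ segments, and every set with $|\mathcal A|\le K$. The implied constant depends only on the family.

The bound holds for all $T$, $C$ and $K$ at once. Unlike the bound of [1], it does not depend on the size of the observations.

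*Proof of Theorem 2:* The total weight starts below one. Step 2 preserves it by the definition of $m_t$, and so does Step 3. Also, $q_t\ge m_t$.

Take $j=\lceil L\rceil$ and $n=e^j$, and fix a rate $\eta$ in the grid. On each segment of the competitor, follow the expert that starts with the segment and uses the cell given by Lemma 1(c). Let $g_t$ be the predictions along this path. The weight carried along the path is at most one, so

$$1\ge j^{-4}N_n^{-C}n^{-(C-1)}(1-1/n)^T\prod_t\Big(1-\eta+\eta\frac{g_t(x_t)}{m_t(x_t)}\Big).$$

Since $T/n\le C$, (7) gives

$$\sum_{t\notin\mathcal A}\log\frac{g_t(x_t)}{q_t(x_t)}\le\frac{R'}\eta+Ku(\eta),\tag{10}$$

where $R'=(C-1)L+O(C\log L)$ and $u(\eta)=\eta^{-1}\log\frac1{1-\eta}$.

The function $u$ is increasing, with $u\ge1$ and $u(1/j)\le(1-1/j)^{-1}$. We can therefore round any $\eta\ge1/j$ down to the grid, and any smaller $\eta$ up to $1/j$, at the cost of a factor $(1-1/j)^{-1}$. Hence the left side of (10) is at most $(1-1/j)^{-1}\Psi(R',K)$.

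Now consider one segment $I$. For every $g$ in its cell, Bayes' rule gives

$$\sum_{t\in I}\log\frac{g(x_t)}{g_t(x_t)}\le\frac d2\log n.$$

By Lemma 1(b), deleting an anomalous term changes this sum by $O(1/L)$. Averaging over the random $g$ of Lemma 1(c) and adding up the segments, we obtain

$$\sum_{t\notin\mathcal A}\log\frac{f_t(x_t)}{g_t(x_t)}\le\frac d2CL+O(C+K/L).$$

It remains to replace $R'$ by $(C-1)L$. For $C\ge2$, monotonicity and homogeneity of $\Psi$ show that this costs a factor $1+O((\log L)/L)$. For $C=1$, we have $R'=O(\log L)$, and (3) gives $\Psi(R',K)\le K+R'+\sqrt{R'/L}\,(K+L)$. Both cases yield (9). ∎

*Remark 1:* Algorithm 1 mixes countably many experts. If $T$ is known, the indices $j\le\lceil\log T\rceil$ suffice. For fixed $d$, the mixture then has polynomially many components in $T$.

## V. Minimax Lower Bounds

**Theorem 3:**

(a) For either type of family, as $T/C\to\infty$,
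$$\bar V(T,C,0)\ge(1-o(1))\Big(\frac d2C+C-1\Big)L.$$
Consequently, $\bar V(T,C,K)$ and $V(T,C,K)$ are both of order $CL+K$ for $K\le T$.

(b) For a finite alphabet, if $C\ge2$ and $(C+K)/T\to0$, then
$$\bar V(T,C,K)\sim V(T,C,K)\sim\frac d2CL+\Psi\big((C-1)L,K\big).$$

Part (b) gives Merhav's value when $K=o(CL)$, and it gives $(1+o(1))K$ when $K\gg CL$. In between, the costs of changes and anomalies do not simply add. For example, $\Psi(R,R)\approx3.15R$.

The proof uses a random environment, which we also need in Section VI. Fix $\beta\in(0,1/4)$ and put $n=\lfloor T/C\rfloor$. Choose anchors $\vartheta_1,\dots,\vartheta_C$ from a fixed finite subset of the interior of $\Theta$. Choose $H_2,\dots,H_C$ from a fixed finite set of densities such that

$$\mathbb E_{H_i}\|z\|<\infty,\qquad D_i:=D(H_i\|f_{\vartheta_{i-1}})\in(0,\infty).$$

Put $\ell_i=\lfloor(1-2\beta)L/D_i\rfloor$. The following choices are independent.

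- The parameter $\theta_i$ of segment $i$ is uniform on the cube of side $n^{-\beta}$ centered at $\vartheta_i$.
- For $i\ge2$, mark $m_i=\lfloor n/(2\ell_i)\rfloor$ consecutive slots of length $\ell_i$, starting at time $(i-1)n+1$. Segment $i$ begins with a uniformly chosen slot, called *burst* $i$.

Outside the bursts, samples are drawn independently from the current $f_{\theta_i}$. Burst $i$ is generated from $\ell_i$ further samples of $f_{\theta_i}$ and independent randomness. We require that, given the parameters, its law be within total variation $o(1)$ of $H_i^{\otimes\ell_i}$, uniformly. Let $\mathcal D$ be the expected sum of $D(f_t\|q_t)$ over the rounds outside the bursts.

**Lemma 2:** For every estimator, the following hold as $T/C\to\infty$.

(a) $\mathcal D\ge(1-2\beta)\frac d2CL-O(C)$.

(b) Fix $\delta>0$, and let $\mathcal E_i$ be the event that $\mathrm{TV}(q_t,f_{\vartheta_{i-1}})>\delta$ at some time in burst $i$. If $\mathcal D\le CL^2$, then $\sum_i\Pr(\mathcal E_i)=o(C)$.

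In words, a good estimator keeps predicting the old regime throughout most bursts. The proof is in Appendix B.

*Proof of Theorem 3:* The strictly positive distributions on a finite alphabet form an exponential family. Lemma 2 therefore applies to both types of family.

In burst $i$, make each round anomalous with a fixed probability $\epsilon_i$, until $k_i=\lfloor(1+\beta)\epsilon_i\ell_i\rfloor$ anomalies have been used. Draw the anomalies from a fixed density $Q$ and the other samples from $f_{\theta_i}$. By the law of large numbers, this meets our requirement with $H_i=(1-\epsilon_i)f_{\vartheta_i}+\epsilon_iQ$.

When $K=O(CL)$, we may assume $\mathcal D\le CL^2$, since otherwise the claimed bounds already hold. Relative entropy is jointly lower semicontinuous in total variation. So for small $\delta$ and large $n$, outside $\mathcal E_i$, every round of burst $i$ has $D(f_{\theta_i}\|q_t)\ge(1-\beta)D(f_{\vartheta_i}\|f_{\vartheta_{i-1}})$. Lemma 2 now gives

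$$\mathbb ER_T\ge(1-2\beta)\frac d2CL+(1-\beta)\sum_{i=2}^C(\ell_i-k_i)D(f_{\vartheta_i}\|f_{\vartheta_{i-1}})-o(CL).\tag{11}$$

For (a), alternate between two anchors and take $\epsilon_i=0$. Each summand in (11) is $(1-2\beta)L-O(1)$, and we let $\beta\to0$. The statement about the order follows from Theorems 1 and 2.

For (b), Theorem 2 gives the upper bound. By passing to subsequences, we may assume that $K/((C-1)L)\to\kappa\in[0,\infty]$. Part (a) covers $\kappa=0$. For the other cases, let $Q$ be uniform on $\{1,\dots,d\}$, and let $P_p$ put mass $1-p$ on $0$ and mass $p/d$ on each other symbol.

*Case $0<\kappa<\infty$.* Fix $\kappa'\in(0,\kappa)$, and put $r=\Psi(1,\kappa')$ and $\sigma=\kappa'/r$. With $h(u)=1-u+u\log u$, the equation for $\Psi$ reads $h(\sigma)=1/r$. Uniformly in $u\in[0,1]$ and $p\le1/2$,

$$D(P_{up}\|P_p)=p\,\big(h(u)+O(p)\big).$$

Let the anchors cycle through $P_\beta,P_{\beta^2},\dots,P_{\beta^J}$, where $J=\lceil1/\beta\rceil$. Use no anomalies when the cycle restarts, which happens at no more than a fraction $\beta$ of the changes.

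At a change from $P_p$ to $P_{\beta p}$, take $\epsilon_i=\sigma p$. Then $H_i=P_{up}$ with $u=\sigma+O(\beta)$. Write $o_\beta(1)$ for terms that vanish when first $L\to\infty$ and then $\beta\to0$. We have

$$\ell_i=(r+o_\beta(1))\frac Lp,\qquad k_i=(\kappa'+o_\beta(1))L,\qquad D(P_{\beta p}\|P_p)=(1+o_\beta(1))p.$$

For small $\beta$, at most $K$ anomalies are used in total. Each such change contributes $(r+o_\beta(1))L$ to (11). Letting $\beta\to0$ and $\kappa'\to\kappa$ proves the claim.

*Case $\kappa=\infty$.* Here $\Gamma\sim K$, and we may assume that the worst-case expected regret of the estimator is at most $K$. Divide time into slots of length $\ell=\lfloor(1-\beta)K/\beta\rfloor$. Their number tends to infinity because $K=o(T)$.

Under i.i.d. $P_\beta$ data, some slot therefore has $\sum_t\mathbb ED(P_\beta\|q_t)=o(\ell)$. By Pinsker's inequality, $\sum_t\mathbb E(1-q_t(0))=(\beta+o(1))\ell$ on this slot. Hence the slot sum

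$$Z=\sum_t\mathbb 1_{x_t=0}\,(1-q_t(0))\in[0,\ell]$$

has mean $(1-\beta)\beta\ell+o(\ell)$.

Now let the source change from $P_\beta$ to $P_0$ at the start of this slot. Make each round of the slot an anomaly from $Q$ with probability $\beta$, until $K$ anomalies have been used. Up to the end of the slot, the law of the data changes by $o(1)$ in total variation. The regret in the slot is at least $Z$, and all other rounds have nonnegative expected regret. Thus $\mathbb ER_T\ge((1-\beta)^2-o(1))K$, and we let $\beta\to0$. ∎

## VI. The Exact Trade-off for Exponential Families

The proof of Theorem 3(b) uses distributions near the boundary of the simplex, and a given regular family may admit smaller costs. We now determine these costs for bounds that hold for all $K$ at once.

Call $(b,c)\in(0,\infty)^2$ *achievable* if, for every $\varepsilon>0$ and all $T,C$ with $T/C$ sufficiently large, some estimator satisfies

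$$R_T\le(1+\varepsilon)\Big[\frac d2CL+b(C-1)L+c|\mathcal A|\Big]\tag{12}$$

for all sequences, all competitors and all sets $\mathcal A$. The estimator may depend on $\varepsilon$, $T$ and $C$.

Write $[y]_c=\max\{y,-c\}$. For a probability measure $\pi$ on $\Theta$, let $q_{\pi,c}(x)$ be the unique $q>0$ such that

$$\int\big[\log(f_\theta(x)/q)\big]_c\,\pi(d\theta)=0.$$

The root exists and is unique because the left side is continuous in $q$ and decreases strictly from $+\infty$ until it reaches $-c$. It lies between the minimum and the maximum of $f_\theta(x)$ over $\Theta$.

**Theorem 4:** For a regular exponential family, $(b,c)$ is achievable if and only if

$$\mathbb E_{f_\theta}\exp\Big(\frac1b\Big[\log\frac{f_{\theta'}}{f_\theta}\Big]_c\Big)\le1\quad\text{for all }\theta,\theta'\in\Theta,\tag{C1}$$

$$\int q_{\pi,c}\le1\quad\text{for all probability measures }\pi\text{ on }\Theta.\tag{C2}$$

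The two conditions correspond to two attacks. Condition (C1) limits the use of anomalies to conceal a change. Condition (C2) limits their use to keep several parameters plausible at once. The theorem shows that no other attack restricts the region.

Sufficiency rests on a one-step inequality. For finite parameter sets $B_j$ with probability vectors $p_j$, and for $a>1$, define

$$U_j(x,q)=\Big(\sum_{\theta\in B_j}p_j(\theta)\max\{f_\theta(x)/q,\,e^{-c}\}^{1/a}\Big)^a.$$

**Lemma 3:** Let $(b_0,c_0)$ satisfy (C1) and (C2), and let $b>b_0$, $c>c_0$ and $1<a<b$. There is $\gamma\in(0,\min\{\gamma_0,1/b\})$ with the following property. Take any finite sets $B_1,\dots,B_N\subset\Theta^\gamma$ of diameter at most $\gamma$, any $p_j$, and any $s_j\in\{b,1/\gamma\}$. Let $w$ be a probability vector with $\sum_{j:s_j=b}w_j\le\gamma$. Then some positive density $q$ satisfies

$$\sum_jw_js_j\big(U_j(x,q(x))^{1/s_j}-1\big)\le0\quad\text{for all }x.\tag{13}$$

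The proof is in Appendix C.

To use the lemma, put $n=T/C$. Partition the $S=O(n^{d/2})$ points of $n^{-1/2}\mathbb Z^d\cap\Theta^\gamma$ into $N=O(1)$ nonempty cells $B_j$ of diameter at most $\gamma$. For positive weights $W_\theta$ on these points, set

$$M_j=\Big(\sum_{\theta\in B_j}W_\theta^{1/a}\Big)^a,\qquad\varphi(M)=\min\{M^{1/b},M^\gamma\},\qquad\Phi=\sum_j\varphi(M_j).$$

This potential has three learning rates. The rate is $1/a$ within a cell, $1/b$ for cells that are far behind, and $\gamma$ for the leading cells.

**Algorithm 2: Three-Rate Density Estimator.**

> Set $G=2N/\gamma^2$, $\omega=S^{-a}n^{-b}$ and $W_\theta=S^{-a}$. For $t=1,\dots,T$:
>
> 1. Rescale all weights by a common factor so that $\Phi=G$.
> 2. Set $s_j=b$ if $M_j<1$, and $s_j=1/\gamma$ otherwise. Set $w_j\propto\varphi(M_j)/s_j$ and $p_j(\theta)\propto W_\theta^{1/a}$.
> 3. Declare the density $q_t$ given by Lemma 3, and observe $x_t$.
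> 4. Multiply each $W_\theta$ by $\max\{f_\theta(x_t)/q_t(x_t),e^{-c}\}$.
> 5. Replace each $W_\theta$ by $\max\{W_\theta,\omega\}$.

*Proof of Theorem 4:*

*Sufficiency.* Let $(b_0,c_0)$ satisfy both conditions. By Jensen's inequality, (C1) forces $b_0\ge1$. Take $(a,b,c)$ as in Lemma 3, arbitrarily close to $(1,b_0,c_0)$.

Before normalization in Step 2, the cells with $M_j<1$ have total weight at most $N$. The others have total weight at least $\gamma(G-N)\ge N/\gamma$. Hence Lemma 3 applies.

Step 4 replaces $M_j$ by $M_jU_j$. Since $\varphi$ is a minimum of powers and $\varphi(M_j)=M_j^{1/s_j}$, we have $\varphi(M_jU_j)\le\varphi(M_j)U_j^{1/s_j}$. By (13), this step does not increase $\Phi$.

Step 5 adds at most $n^{-b/a}$ to each $M_j^{1/a}$. The function $y\mapsto\varphi(y^a)$ is concave and vanishes at zero, so it is subadditive. Hence $\Phi$ increases by at most $N/n\le G/n$.

For $\sigma\le1$ we have $\varphi(\sigma M)\le\sigma^\gamma\varphi(M)$. Also, $\Phi\le N$ initially. Every rescaling factor in Step 1 is therefore at least $e^{-1/(\gamma n)}$. After rescaling, $W_\theta\le M_j\le G^{1/\gamma}$.

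Follow one weight $W_\theta$ through an interval $I$ and one further rescaling. It starts at $S^{-a}$ if $1\in I$, and at no less than $\omega$ otherwise. Consequently,

$$\sum_{t\in I}\Big[\log\frac{f_\theta(x_t)}{q_t(x_t)}\Big]_c\le a\log S+b\,\mathbb 1_{1\notin I}\log n+O(1+|I|/n).$$

The left side is at least $\sum_{t\in I\setminus\mathcal A}\log(f_\theta(x_t)/q_t(x_t))-c|I\cap\mathcal A|$. Applying (6) on each segment and summing gives

$$R_T\le a\frac d2CL+b(C-1)L+c|\mathcal A|+O(C).$$

Thus $(b_0,c_0)$ is achievable.

*Necessity of (C2).* Suppose that $\int q_{\pi,c}>1$. Choose a set $\mathcal X_0=\{\|z\|\le M\}$ with $Z:=\int_{\mathcal X_0}q_{\pi,c}>1$. On this set, $|\log(f_\theta/q_{\pi,c})|$ is bounded by a constant $M'$.

Whatever $q_t$ is, the adversary can choose $x_t\in\mathcal X_0$ with $q_t(x_t)\le q_{\pi,c}(x_t)/Z$. Under $\pi$, the variable $[\log(f_\theta(x_t)/q_{\pi,c}(x_t))]_c$ has mean zero and lies in $[-c,M']$. It therefore exceeds $-c$ with probability at least $c/(M'+c)$. It follows that

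$$\int\Big[\log\frac{f_\theta(x_t)}{q_t(x_t)}\Big]_c\pi(d\theta)\ge\delta:=\frac{c\log Z}{M'+c}>0.$$

For some $\theta$, these censored terms sum to at least $\delta T$. Let $\mathcal A$ be the set of its censored rounds. Then $R_T-c|\mathcal A|\ge\delta T$. This contradicts (12) for $C=1$, $\varepsilon<\delta/c$ and large $T$.

*Necessity of (C1).* Suppose that (C1) fails. By Fatou's lemma, it fails at a pair $\vartheta_1,\vartheta_2$ in the interior of $\Theta$. Put $P=f_{\vartheta_1}$ and $Y=[\log(f_{\vartheta_2}/P)]_c$. Choose $M$ with $Z:=\mathbb E_P[e^{Y/b}\mathbb 1_{\|z\|\le M}]>1$, and set

$$H=Z^{-1}Pe^{Y/b}\mathbb 1_{\|z\|\le M}.$$

Then $\mathbb E_HY=b(D_2+\log Z)$, where $D_2=D(H\|P)$. We have $D_2>0$, since $H=P$ would make $f_{\vartheta_2}/P$ a constant greater than one.

Use the environment of Section V with $C=2$ and a burst drawn i.i.d. from $H$. Let $\mathcal A$ consist of the burst rounds with $\log(f_{\theta_2}(x_t)/q_t(x_t))<-c$. Then

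$$\mathbb E\big[R_T-c|\mathcal A|\big]=\mathcal D+\mathbb E\sum_{t\in\text{burst}}\Big[\log\frac{f_{\theta_2}(x_t)}{q_t(x_t)}\Big]_c.\tag{14}$$

Since $|\mathcal A|\le\ell_2\le L/D_2$, (12) bounds the left side by $(d+b+O(\varepsilon))L$. Each burst term is at least $-c$. Hence $\mathcal D=O(L)$, and Lemma 2(b) applies.

If $\mathrm{TV}(q_t,P)\le\delta$, then $P\{q_t>(1+\sqrt\delta)P\}\le\sqrt\delta$. On the support of $H$, both $H/P$ and $Y$ are bounded, and $\log(f_{\theta_2}/f_{\vartheta_2})=o(1)$. The conditional mean of such a burst term is therefore at least $\mathbb E_HY-O(\sqrt\delta)-o(1)$. By Lemma 2, the right side of (14) is at least

$$(1-2\beta)\Big(d+b+\frac{b\log Z}{D_2}-O(\sqrt\delta)\Big)L-o(L).$$

For small $\beta$, $\delta$ and $\varepsilon$, this is a contradiction. ∎

*Remark 2:* By Theorem 2, every regular family admits the pairs $b=1/\eta$, $c=\eta^{-1}\log\frac1{1-\eta}$. For Gaussians with identity covariance and a mean set of diameter $\Delta$, (C1) becomes

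$$\mathbb E\exp\big([s\xi-s^2/2]_c/b\big)\le1\quad\text{for }0\le s\le\Delta,$$

where $\xi$ is standard normal. This fails at $b=1$ for every finite $c$. For Gaussian data, a bounded cost per anomaly thus forces a cost per change strictly above Merhav's.

## VII. Anomaly Detection

We now threshold the output of Algorithm 1. Fix a reference density $\nu$ for the anomalies that we wish to detect. For $\alpha\in[0,1]$, let $\phi_t^\alpha$ be the Neyman–Pearson test of $q_t$ against $\nu$ with size $\alpha$ under $q_t$. It raises an alarm when $q_t/\nu$ is below a threshold, randomizing at ties. The threshold requires no feedback.

Let $\mathrm{ROC}_t(\alpha)$ be the power of the best level-$\alpha$ test of $f_t$ against $\nu$, and set it to zero for $\alpha<0$.

**Corollary 1:** Assume the setting of Theorem 2 and fix a competitor. In each round, let an adversary who knows the past either insert an arbitrary anomaly, at most $K$ times in total, or draw $x_t$ from $f_t$. Then $\delta_t=\mathrm{TV}(f_t,q_t)$ satisfies, for all $\alpha$ at once,

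$$\Big|\int\phi_t^\alpha f_t-\alpha\Big|\le\delta_t,\qquad\int\phi_t^\alpha\nu\ge\mathrm{ROC}_t(\alpha-\delta_t),$$

and $\mathbb E\sum_{t\notin\mathcal A}\delta_t^2\le(\frac12+o(1))\Gamma(T,C,K)$ as $T/C\to\infty$.

For $K\le T/2$, the mean of $\delta_t$ over the normal rounds is thus $O(\sqrt{(CL+K)/T})$. The corollary concerns the tests in force on those rounds. It does not claim that the inserted anomalies are detected, since they may be identical to normal samples.

*Proof of Corollary 1:* The sizes of any test under $f_t$ and under $q_t$ differ by at most $\delta_t$. This gives the first inequality. It also shows that the oracle test of level $\alpha-\delta_t$ has size at most $\alpha$ under $q_t$, so the Neyman–Pearson lemma gives the second. Finally, $\mathbb ER_T=\mathbb E\sum_{t\notin\mathcal A}D(f_t\|q_t)$. Pinsker's inequality and Theorem 2 complete the proof. ∎

## VIII. Conclusion

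Under log-loss, $K$ unlabeled anomalies of any size give a minimax regret of the order of the anomaly-free regret plus $K$. For finite alphabets with $C\ge2$ and $C+K=o(T)$, we found the first-order value of this regret. For regular exponential families, we characterized the trade-off between the cost of a change and the cost of an anomaly.

These results are information theoretic, and we report no experiments. The grids in Algorithms 1 and 2 grow exponentially with the dimension. Efficient high-dimensional versions remain open, as does the first-order value for a general regular family when $K$ is known and is at least of order $CL$.

## Appendix A: Proof of Lemma 1

Tile $\mathbb R^d$ by closed cubes of side $n^{-1/2}\lfloor\sqrt n/\log^2n\rfloor$ with vertices in $n^{-1/2}\mathbb Z^d$. For large $n$, each cube contains at most $n^{d/2}$ lattice points. The rounding in (6) keeps a point inside its cube.

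For a regular family, keep the $O(\log^{2d}n)$ cubes that meet $\Theta$. Each gives one cell, consisting of the functions

$$g_\theta=\frac1{1+E_0/n}\begin{cases}f_\theta,&\|z\|\le\lambda^{-1}\log n,\\F,&\text{otherwise},\end{cases}$$

for its lattice points $\theta$. By (5), $\int g_\theta\le1$, which proves (a). Within a cell, the parameters differ by $O(1/\log^2n)$. The log-ratios are therefore $O(1/\log n)$ in the first region and zero in the second, which proves (b). Since $g_\theta\ge f_\theta/(1+E_0/n)$, (6) gives (c).

For a finite alphabet, first replace $f$ by $(1-1/n)f+1/(n(d+1))$. This lowers $\log f$ by at most $O(1/n)$. The result has the form $f_\theta$, where $z$ is the indicator vector of the symbols $1,\dots,d$ and $\|\theta\|_\infty\le\log(n(d+1))$. This box meets $O(\log^{3d}n)$ cubes. Here $z$, $\nabla A$ and $\nabla^2A$ are bounded everywhere, so the same argument works with $g_\theta=f_\theta$. ∎

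## Appendix B: Proof of Lemma 2

(a) Let $X$ be the $\lfloor n/2\rfloor$ samples that follow burst $i$, or the first such samples if $i=1$. They all belong to segment $i$. Let $X'$ be the $O(L)$ samples of $f_{\theta_i}$ used to generate the burst, taken to be empty if $i=1$.

Reveal to the estimator the change times, the other parameters, the earlier segments, $X'$ and the randomness of the burst. Of these, only $X'$ carries information about $\theta_i$. Bayes prediction minimizes the expected divergence, so the rounds of $X$ contribute at least

$$I(\theta_i;X\mid X')\ge I(\theta_i;X)-I(\theta_i;X')$$

to $\mathcal D$. Any two parameters in the cube have divergence $O(n^{-2\beta})$. Hence $I(\theta_i;X')=O(Ln^{-2\beta})=o(1)$.

Let $\bar z$ be the sample mean of $z$ over $X$, and let $\hat\theta$ minimize $\|\nabla A(\theta)-\bar z\|$ over $\Theta$. Strong convexity of $A$ gives $\mathbb E\|\hat\theta-\theta_i\|^2=O(1/n)$. By the Gaussian maximum entropy bound, the differential entropy of $\theta_i$ given $X$ is at most $-\frac d2\log n+O(1)$. Its prior entropy is $-d\beta\log n$. Thus $I(\theta_i;X)\ge(1-2\beta)\frac d2L-O(1)$. Summing over $i$ proves (a).

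(b) Fix $i\ge2$, and let $\mathbb P_\infty$ be the law under which segment $i-1$ never ends. Let $\mathcal E^k$ be the event that $\mathrm{TV}(q_t,f_{\vartheta_{i-1}})>\delta$ at some time in slot $k$. For large $n$, Pinsker's inequality gives $D(f_{\theta_{i-1}}\|q_t)\ge\delta^2/2$ at that time.

Let $\mathcal D_i$ be the contribution to $\mathcal D$ of the slots of change $i$ that precede its burst. Slot $k$ precedes the burst with probability $1-k/m_i$, so

$$\mathcal D_i\ge\frac{\delta^2}2\sum_{k=1}^{m_i}\Big(1-\frac k{m_i}\Big)\mathbb P_\infty(\mathcal E^k).\tag{15}$$

Now condition on the burst being slot $k$. At a cost of $o(1)$ in probability, we may take it to be i.i.d. from $H_i$. Its log-likelihood ratio with respect to $\mathbb P_\infty$ is

$$\sum_t\log\frac{H_i(x_t)}{f_{\vartheta_{i-1}}(x_t)}+\sum_t\log\frac{f_{\vartheta_{i-1}}(x_t)}{f_{\theta_{i-1}}(x_t)}.$$

By the law of large numbers, the first sum is $(1-2\beta+o(1))L$ in probability. The second has expected absolute value $O(Ln^{-\beta})$. A change of measure therefore gives

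$$\Pr(\mathcal E_i\mid\text{the burst is slot }k)\le e^{(1-\beta)L}\,\mathbb P_\infty(\mathcal E^k)+o(1),$$

uniformly in $i$ and $k$.

The slots with $1-k/m_i<1/L$ have total probability $o(1)$. Average over the other slots, using (15) and $m_i=\Omega(e^L/L)$. This yields

$$\Pr(\mathcal E_i)\le o(1)+O(L^2e^{-\beta L})\,\mathcal D_i.$$

Since $\sum_i\mathcal D_i\le\mathcal D\le CL^2$, the claim follows. ∎

## Appendix C: Proof of Lemma 3

Each $U_j$ is nonincreasing in $q$. It therefore suffices to find a positive function $q$ that satisfies (13) and has $\int q\le1$. Let $\pi=\sum_jw_jp_j$ have mean $\bar\theta$, and put

$$v_j=\sum_\theta p_j(\theta)\|\theta-\bar\theta\|^2,\qquad v=\sum_jw_jv_j.$$

We first treat $v\le v_0$, for a constant $v_0>0$ that does not depend on $\gamma$. We then choose $\gamma$ to handle $v>v_0$.

*Step 1: Two estimates.* Put $P=f_{\bar\theta}$, $\xi_\theta=\log(f_\theta/P)$ and $y_\theta=[\xi_\theta]_{c_0}$. Write $\mathbb E_j$ for the average over $\theta\sim p_j$, and $\|\cdot\|_b$ for the norm of $L^b(P)$. Define

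$$e_j=\big(\mathbb E_je^{y_\theta/a}\big)^{a/b},\qquad r_j=e_j-1-\frac1b\mathbb E_j\xi_\theta.$$

We claim that, for a constant $\kappa>0$ and uniformly over all sufficiently small $\gamma$,

$$\mathbb E_Pe_j\le1-\kappa v_j,\qquad\|r_j\|_b=O(v_j).\tag{16}$$

We use (5) and the bound $|\xi_\theta|=O(\|\theta-\bar\theta\|)(1+\|z\|)$. Fix a small constant $h>0$, and call a cell *near* if all its points are within $h$ of $\bar\theta$.

Consider a near cell. Since $a>1$, strong convexity of $A$ gives

$$\mathbb E_Pe^{\xi_\theta/a}=\exp\Big(A\big(\bar\theta+\tfrac{\theta-\bar\theta}a\big)-\big(1-\tfrac1a\big)A(\bar\theta)-\tfrac1aA(\theta)\Big)\le1-\Omega(\|\theta-\bar\theta\|^2).$$

Replacing $\xi_\theta$ by $y_\theta$ adds at most $P\{\xi_\theta<-c_0\}$, which is $O(\|\theta-\bar\theta\|^4)$ by Markov's inequality. By concavity, $e_j\le1+\frac ab(\mathbb E_je^{y_\theta/a}-1)$. For small $h$, the first part of (16) follows.

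For the second part, Jensen's inequality gives

$$1+\tfrac1b\mathbb E_j\xi_\theta\le e_j\le(\mathbb E_je^{y_\theta})^{1/b}\le1+\tfrac1b\mathbb E_j(e^{y_\theta}-1).$$

Since $|y_\theta|\le|\xi_\theta|$ and $y_\theta-\xi_\theta\le\xi_\theta^2/c_0$, we get

$$0\le r_j\le\mathbb E_j\big[\xi_\theta^2\big(e^{|\xi_\theta|}+1/c_0\big)\big].$$

For small $h$, (5) shows that $\|r_j\|_b=O(v_j)$.

Now consider a cell that is not near. For $\gamma\le h/2$, all its points are at distance at least $h/2$ from $\bar\theta$, so $v_j$ lies between two positive constants. Since $\mathbb E_Pe_j^b\le\mathbb E_P\mathbb E_je^{y_\theta}\le2$, the second part of (16) holds.

For the first part, we need $\mathbb E_Pe_j$ to be bounded away from one from below. Suppose that this fails along a sequence with $\gamma\to0$. Pass to a subsequence on which $\bar\theta\to\theta\in\Theta$ and the cell shrinks to a point $\theta'\in\Theta$ with $\theta'\ne\theta$. Since $Pe_j\le F$, dominated convergence gives

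$$\mathbb E_Pe_j\to\mathbb E_{f_\theta}W^{b_0/b},\qquad W=\max\{f_{\theta'}/f_\theta,e^{-c_0}\}^{1/b_0}.$$

By (C1), $\mathbb E_{f_\theta}W\le1$, and $W$ is not almost surely one. Since $b_0/b<1$, the limit is strictly less than one. This contradiction proves (16).

*Step 2: Small variance.* Put $u=\sum_jw_je_j$. The function $\int\xi_\theta\,d\pi=A(\bar\theta)-\int A\,d\pi$ is a constant of size $O(v)$. So (16) implies

$$\mathbb E_Pu\le1-\kappa v,\qquad\|u-1\|_b=O(v).$$

Define $q=\Lambda P$, where

$$\Lambda=\begin{cases}u^b,&u^b\le e^{c-c_0},\\u^b(1-e^{-c/b})^{-b},&\text{otherwise}.\end{cases}$$

In the first region, $\max\{f_\theta/q,e^{-c}\}\le e^{y_\theta}/\Lambda$, so $\sum_jw_jU_j^{1/b}\le u\Lambda^{-1/b}=1$. In the second region, subadditivity of $y\mapsto y^{a/b}$ gives $\sum_jw_jU_j^{1/b}\le u\Lambda^{-1/b}+e^{-c/b}=1$. The expression $s(U^{1/s}-1)$ is nonincreasing in $s$, and $s_j\ge b$. Hence (13) holds.

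To bound the integral, put $b'=\min\{2,b\}>1$. In the first region $u$ is bounded, and in the second $u-1$ is bounded below by a positive constant. Therefore

$$\Lambda\le1+b(u-1)+O\big(|u-1|^{b'}+|u-1|^b\big).$$

For $v\le1$, it follows that $\int q\le1-b\kappa v+O(v^{b'})$. This is at most one for $v\le v_0$, where $v_0>0$ does not depend on $\gamma$.

*Step 3: Large variance.* We first show that $\int q_{\pi^*,c}<1$ whenever $\pi^*$ is a probability measure on $\Theta$ that is not a point mass. We have $q_{\pi^*,c}\le q_{\pi^*,c_0}$, and the latter has integral at most one by (C2).

If $\int q_{\pi^*,c}=1$, the two functions agree almost everywhere. Their defining equations then imply that censoring at $-c_0$ is inactive for $\pi^*$-almost every $\theta$. Both functions thus equal the geometric mean $\exp\int\log f_\theta\,d\pi^*$. By strict convexity of $A$, this has integral less than one, which is a contradiction.

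Now suppose that the lemma fails for configurations with $\gamma_k\to0$ and $v>v_0$. Let $q_k(x)$ be the smallest positive value that satisfies (13) at $x$. It exists by continuity and monotonicity, is measurable, and is at most $F(x)$. Failure means that $\int q_k>1$. Pass to a subsequence on which $\pi_k$ converges weakly to some $\pi^*$. This limit is supported on $\Theta$ and has variance at least $v_0$.

Fix $x$ and $q>0$. The function $\theta\mapsto[\log(f_\theta(x)/q)]_c$ is bounded and Lipschitz on $\Theta^{\gamma_0}$, and it varies by $O(\gamma_k)$ on each cell. For $s_j=1/\gamma_k$, we have $s_j(U_j^{1/s_j}-1)=\log U_j+O(\gamma_k)$. The other cells have bounded terms and total weight at most $\gamma_k$. Hence the left side of (13) converges to

$$\int\big[\log(f_\theta(x)/q)\big]_c\,\pi^*(d\theta),$$

which is negative for $q>q_{\pi^*,c}(x)$. Thus $\limsup_kq_k\le q_{\pi^*,c}$ pointwise. Since $F$ is integrable, the reverse Fatou lemma gives

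$$1\le\limsup_k\int q_k\le\int q_{\pi^*,c}<1.$$

This contradiction shows that every sufficiently small $\gamma$ works. ∎

## References

[1] K. Gokcesu and S. S. Kozat, "Online anomaly detection with minimax optimal density estimation in nonstationary environments," *IEEE Trans. Signal Process.*, vol. 66, no. 5, 2018.

[2] M. Raginsky, R. M. Willett, C. Horn, J. Silva, and R. F. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[3] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inf. Theory*, vol. 39, no. 6, 1993.

[4] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[5] G. I. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

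[6] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. Int. Conf. Mach. Learn.*, 2009.

[7] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. ACM Symp. Theory Comput.*, 1997.

[8] T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski, "Robust online convex optimization in the presence of outliers," in *Proc. Conf. Learn. Theory*, 2021, arXiv:2107.01881.

[9] P. Fearnhead and G. Rigaill, "Changepoint detection in the presence of outliers," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[10] A. Sankararaman and B. Narayanaswamy, "Online robust non-stationary estimation," in *Adv. Neural Inf. Process. Syst.*, 2023.

[11] E. Y. N. Tang, Y. Chen, M. Li, and Y. Yu, "Online change point detection under heavy-tailedness and contamination," arXiv:2606.09737, 2026.

[12] L. Orseau, T. Lattimore, and S. Legg, "Soft-Bayes: Prod for mixtures of experts with log-loss," in *Proc. Algorithmic Learn. Theory*, 2017, arXiv:1901.02230.

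[13] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, vol. 66, 2007.

[14] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," in *Proc. Conf. Learn. Theory*, 2014.

[15] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, no. 2, 1998.

[16] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, no. 6, 1965.

[17] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, no. 2, 1998.

[18] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, 1956.

[19] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[20] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. Syst. Sci.*, vol. 20, no. 3, 1980.

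[21] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.
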